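# A Short Proof of the Margin Bound for Classifier Chains with Multiple Classes and Multiple Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier chain predicts classes or labels one at a time and passes each prediction to the classifiers that follow. Liu, Tsang and Müller (2017) bound its generalization error in terms of the sum of the inverse squared margins. Their proof uses a ghost sample, covering numbers and the fat shattering dimension. We give a self-contained proof from Markov's inequality, the Gaussian tail bound and the inequality $(a+b)/2\ge\sqrt{ab}$. The argument perturbs the weights of the whole chain in two opposite directions, and it avoids the PAC-Bayes theorem and the relative entropy estimates used in earlier short proofs for one hyperplane. It also saves a logarithmic factor and allows the order of the chain to depend on the data. Two counterexamples show why the conventions under which we read the original statement are needed.

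**Keywords:** Multiclass Classification, Multi-label Classification, Classifier Chain, Margin, Generalization Error

## 1. Introduction

In a recognition task, some decisions are easier than others. A system that reads handwritten digits may rule out *zero* at once and still hesitate between *four* and *nine*. A classifier chain makes such decisions in sequence, so that the later ones can use the earlier answers.

Liu et al. (2017) choose this sequence by minimizing a generalization bound, which is their main result (Theorem 5 for classes, repeated as Theorem 13 for labels). Suppose that the $q$ classifiers of a chain separate $m$ random examples with margins $\gamma^1,\dots,\gamma^q$, and that the distribution is supported in a ball of radius $R$. The result says that, with probability greater than $1-\delta$, the error of the chain is less than

$$
\frac{130R^2}{m}\Big(Q'\log(8em)\log(32m)+\log\frac{2(2m)^q}{\delta}\Big),
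\qquad Q'=\sum_{j=1}^q\frac1{(\gamma^j)^2}. \tag{1}
$$

This paper gives a short proof of (1). We collect all the weights, suitably scaled, in one vector $\mathbf u$ and consider the pair $\mathbf u\pm\mathbf g$ for a Gaussian vector $\mathbf g$. Because of the margins, both members of the pair fit the sample with probability at least one half. Wherever $\mathbf u$ makes a mistake, at least one of them does too. A chain with large margins and large error therefore produces a large set of weight vectors that fit the sample and have large error. Markov's inequality shows that such a set is unlikely to exist.

The original statement leaves two points implicit. First, we take the predictions passed along the chain to be binary, as in Read et al. (2009). If real scores are passed, (1) is false. Second, the last line of the original proof needs $65R^2\ge1$. This is automatic when the ball contains the labelled multiclass examples. If the ball contains only the instances, (1) is false for small $R$.

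Section 2 reviews the earlier proofs. Sections 3 and 4 prove the bound for classes and for labels, Section 5 applies the argument to two variants, and Section 6 concludes. The appendices contain the two counterexamples, which the proof does not use.

**Notations:** An example is a pair $\xi=(\mathbf x,\mathbf y)\in\mathbb R^d\times\{0,1\}^q$. In the multiclass problem exactly one coordinate of $\mathbf y$ equals 1. The sample $\mathbf s=(\xi_1,\dots,\xi_m)$ consists of independent draws from a distribution $D$, and $0<\delta<1$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf I(\cdot)$ for an indicator, $\log$ for the binary logarithm and $\ln$ for the natural one.

## 2. Related Work and Problems

### 2.1 Covering Numbers

The multi-label form of (1) first appears in Liu and Tsang (2015). Bennett et al. (2000) prove an earlier bound of the same form for perceptron decision trees. These proofs follow Shawe-Taylor et al. (1998). They symmetrize, apply a permutation argument, bound covering numbers by the fat shattering dimension, and bound that dimension for hyperplanes. A final union bound runs over the possible margins.

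### 2.2 PAC-Bayesian Margin Bounds

McAllester (1999) bounds the average error of a set of consistent classifiers in terms of its prior measure. Herbrich and Graepel (2000) apply this to a set that is symmetric about a given hyperplane, and obtain a margin bound that depends on the dimension. Langford and Shawe-Taylor (2002) remove the dimension by using Gaussian perturbations.

The simplest earlier proof that we know is that of Biggs and Guedj (2022). For one hyperplane through the origin, it gives the bound $(8R^2\gamma^{-2}\ln m+\ln(1/\delta))/m$. It combines a PAC-Bayes theorem, the relative entropy of two Gaussians, a tail bound, a lemma that transfers margin losses between randomized and deterministic predictors, and a lemma that inverts the binary relative entropy. Applying this result separately to $q$ classifiers multiplies $\ln(1/\delta)$ by $q$, so it does not give (1) directly.

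These works are the closest to ours. We take from them the use of Markov's inequality under a prior, the Gaussian perturbation, and the idea that symmetry costs only a factor of two in the error. Pairing $\mathbf g$ with $-\mathbf g$ is also the classical way to prove $\mu(A+\mathbf u)\ge e^{-\|\mathbf u\|^2/2}\mu(A)$ for a symmetric set $A$ and the standard Gaussian measure $\mu$ (see Li and Shao, 2001). Our contribution is to put the error inside this pairing. One inequality then performs both the change of measure and the derandomization, for all $q$ classifiers together.

### 2.3 Optimal Rates

Larsen and Schalburg (2025) determine the optimal uniform margin bound for one hyperplane, using random projections, randomized rounding and Rademacher complexity. Hanneke and Kontorovich (2026) prove a bound without logarithmic factors for the exact hard-margin SVM. Their bound concerns the output of one algorithm, whereas (1) concerns every chain with the given margins.

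## 3. The Margin Bound for Multiclass Classification

### 3.1 Classifier Chain for Multiclass Classification

Given an order of the classes, we number them $1,\dots,q$ in that order. A chain $G=(h_1,\dots,h_q)$ processes an instance $\mathbf x$ by computing successively

$$
\hat{\mathbf y}(j)=\mathbf I\big(h_j(\mathbf x,\hat{\mathbf y}(1),\dots,\hat{\mathbf y}(j-1))>0\big).
$$

It returns the class whose score $h_j$ is largest. We write $er_D[G]$ for the probability that this class is wrong.

For an example $(\mathbf x,\mathbf y)$, put

$$
\mathbf x^j=(\mathbf x,\mathbf y(1),\dots,\mathbf y(j-1)),\qquad \sigma_j=2\mathbf y(j)-1 .
$$

Let $\rho>0$ satisfy $\|\mathbf x^j\|\le\rho$ on the support of $D$, for every $j$ and every order under consideration. The classifiers have the form

$$
h_j(\cdot)=\langle\mathbf w_j,\cdot\rangle+b_j,\qquad \|\mathbf w_j\|\le1,\quad |b_j|\le\rho .
$$

The condition on $b_j$ is automatic if $h_j$ takes both signs on the sample. Section 5.1 treats larger offsets.

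**Definition 1** *The chain $G$ has margins $\gamma^1,\dots,\gamma^q>0$ on $\mathbf s$ if $\sigma_jh_j(\mathbf x^j)\ge\gamma^j$ for every $j$ and every example in $\mathbf s$.*

**Proposition 2** *If an example satisfies $\sigma_jh_j(\mathbf x^j)>0$ for all $j$, then $\hat{\mathbf y}=\mathbf y$ and $G$ classifies it correctly.*

**Proof** If the first $j-1$ predicted bits are correct, then $h_j$ receives $\mathbf x^j$, so the $j$-th bit is correct as well. By induction $\hat{\mathbf y}=\mathbf y$. The true class is then the only one with a positive score. ■

The same induction shows that Definition 1 is unchanged if the classifiers receive predicted bits, instead of true bits, on the sample.

### 3.2 Analysis

We use the Gaussian tail bound $P(|N|\ge\tau)\le e^{-\tau^2/2}$, valid for $\tau>0$ and a centered normal variable $N$ of variance at most 1. It follows by integrating $e^{-(\tau+r)^2/2}\le e^{-\tau^2/2}e^{-r^2/2}$ over $r\ge0$.

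Let $\mathbf z_1,\dots,\mathbf z_q$ be fixed measurable maps from the support of $D$ to the unit ball of $\mathbb R^n$. Say that $\mathbf u\in\mathbb R^n$ *fits* an example $\xi$ if $\langle\mathbf u,\mathbf z_j(\xi)\rangle>0$ for all $j$. Let $L(\mathbf u)$ be the probability that $\mathbf u$ does not fit an example drawn from $D$.

**Lemma 3** *Let $\tau=\sqrt{2\ln(2mq)}$. With probability greater than $1-\delta$, every $\mathbf u$ such that $\langle\mathbf u,\mathbf z_j(\xi_t)\rangle\ge\tau$ for all $j$ and $t$ satisfies*

$$
mL(\mathbf u)\le\|\mathbf u\|^2+2\ln(2/\delta).
$$

**Proof** (of Lemma 3). Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$, and set

$$
f(\mathbf v)=\varphi(\mathbf v)\,e^{mL(\mathbf v)}\,\mathbf I(\mathbf v\text{ fits all of }\mathbf s).
$$

A fixed $\mathbf v$ fits all of $\mathbf s$ with probability $(1-L(\mathbf v))^m\le e^{-mL(\mathbf v)}$, so $E_{\mathbf s}\int f\le1$. By Markov's inequality, the event $\int f>1/\delta$ has probability less than $\delta$. Fix a sample outside this event, and any $\mathbf u$ as in the statement.

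The set

$$
A=\{\mathbf g:\ |\langle\mathbf g,\mathbf z_j(\xi_t)\rangle|<\tau\text{ for all }j,t\}
$$

has Gaussian measure at least $1-mq\,e^{-\tau^2/2}=1/2$. For $\mathbf g\in A$, both $\mathbf u+\mathbf g$ and $\mathbf u-\mathbf g$ fit all of $\mathbf s$. Any example fitted by both is fitted by their midpoint, so

$$
L(\mathbf u+\mathbf g)+L(\mathbf u-\mathbf g)\ge L(\mathbf u).
$$

Since $\varphi(\mathbf u+\mathbf g)\varphi(\mathbf u-\mathbf g)=e^{-\|\mathbf u\|^2}\varphi(\mathbf g)^2$, we obtain

$$
\begin{aligned}
\frac1\delta\ \ge\ \int\frac{f(\mathbf u+\mathbf g)+f(\mathbf u-\mathbf g)}2\,d\mathbf g
\ &\ge\ \int_A\sqrt{f(\mathbf u+\mathbf g)f(\mathbf u-\mathbf g)}\,d\mathbf g\\
&\ge\ e^{(mL(\mathbf u)-\|\mathbf u\|^2)/2}\int_A\varphi .
\end{aligned}\tag{2}
$$

The last integral is at least $1/2$. Taking logarithms proves the lemma. ■

The good event $\int f\le1/\delta$ does not refer to $\mathbf u$ or to any margin. Hence no union bound over margins is needed when we apply the lemma to a chain.

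**Theorem 4** *(a) Fix an order. With probability greater than $1-\delta$, for all $\gamma^1,\dots,\gamma^q>0$, every chain $G$ with these margins on $\mathbf s$ satisfies*

$$
er_D[G]\le\frac1m\Big(8\rho^2Q'\ln(2mq)+2\ln\frac2\delta\Big). \tag{3}
$$

*(b) Let $\rho^2\le R^2+1$ and $65R^2\ge1$. With probability greater than $1-\delta$, for all orders and all $\gamma^1,\dots,\gamma^q>0$, every chain $G$ with these margins on $\mathbf s$ satisfies*

$$
er_D[G]<\frac{130R^2}{m}\Big(Q'\log(8em)\log(32m)+\log\frac{2(2m)^q}{\delta}\Big).
$$

**Proof** (of Theorem 4). (a) Let $\mathbb R^n$ consist of $q$ blocks, the $j$-th of dimension $d+j$. Let $\mathbf z_j(\xi)$ vanish outside block $j$, and define the $j$-th blocks of $\mathbf z_j(\xi)$ and of $\mathbf u$ to be, respectively,

$$
\frac{\sigma_j}{\sqrt2}\Big(\frac{\mathbf x^j}{\rho},\,1\Big)
\qquad\text{and}\qquad
\frac{\sqrt2\,\tau}{\gamma^j}\,(\rho\mathbf w_j,\,b_j).
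$$

The maps $\mathbf z_j$ do not depend on the chain, and

$$
\|\mathbf z_j(\xi)\|\le1,\qquad
\langle\mathbf u,\mathbf z_j(\xi)\rangle=\frac{\tau\,\sigma_jh_j(\mathbf x^j)}{\gamma^j},\qquad
\|\mathbf u\|^2\le4\tau^2\rho^2Q'.
$$

By Definition 1, these inner products are at least $\tau$ on the sample. By Proposition 2, $er_D[G]\le L(\mathbf u)$. Lemma 3 now gives (3).

(b) If $q>m$, the bound exceeds $2q/m>1$ and there is nothing to prove. If $q\le m$, apply (a) to each order with $\delta/q!$ in place of $\delta$. Put $\ell=\log(2m)$. We have $\rho^2\le66R^2$, $\ln(2mq)\le2\ell$ and $9\ell\le(\ell+3)(\ell+4)\le\log(8em)\log(32m)$. Therefore

$$
8\rho^2\ln(2mq)\le1056R^2\ell<130R^2\log(8em)\log(32m).
$$

Finally, $2\le130R^2$ and $q!\le(2m)^q$ give $2\ln(2q!/\delta)\le130R^2\log(2(2m)^q/\delta)$. ■

**Discussion of the Radius.** Suppose that the ball of radius $R$ about the origin contains the support of $D$. Then we may take $\rho=R$, and $R\ge\|\mathbf y\|=1$. Both conditions in (b) hold, so Theorem 4 contains Theorem 5 of Liu et al. (2017), with the same constants.

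Part (b) also covers the two other natural readings of the radius. If $R$ bounds the inputs $\mathbf x^j$, take $\rho=R$. If it bounds only the instances $\mathbf x$, take $\rho^2=R^2+1$. Under these readings $65R^2\ge1$ is a real condition. The original proof uses it when it replaces the factor 2 by $130R^2$, and Appendix A shows that some such condition is necessary.

## 4. The Margin Bound for Multi-label Classification

In the multi-label problem, $\mathbf y$ is any element of $\{0,1\}^q$ and the chain returns the whole vector $\hat{\mathbf y}$. Its error is $er_D[G]=P(\hat{\mathbf y}\ne\mathbf y)$. The other definitions are unchanged.

**Theorem 5** *Both parts of Theorem 4 hold for multi-label chains.*

**Proof** The induction in Proposition 2 gives $\hat{\mathbf y}=\mathbf y$ whatever the number of nonzero coordinates of $\mathbf y$. Thus $er_D[G]\le L(\mathbf u)$ still holds, and no other step depends on the type of problem. ■

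If the ball of radius $R$ about the origin contains the support of $D$, we again take $\rho=R$. Here $R\ge1$ except in the degenerate case where $\mathbf y=\mathbf 0$ almost surely. This gives Theorem 13 of Liu et al. (2017). If only $\|\mathbf x\|\le R$ is known, (3) holds with $\rho^2=R^2+q-1$.

## 5. Applications

The proof of (1) is complete. Other choices of $\mathbf u$ in the same argument give two further results.

### 5.1 Unrestricted Offsets

If $|b_j|>\rho$, then $h_j(\mathbf x^j)$ has the sign of $b_j$ throughout the support. For such $j$, take the $j$-th block of $\mathbf u$ to be $(\mathbf 0,\sqrt2\,\tau\operatorname{sign}b_j)$. Then $\langle\mathbf u,\mathbf z_j(\xi)\rangle$ has the sign of $\sigma_jh_j(\mathbf x^j)$ and equals $\tau$ on the sample. So (3) holds for arbitrary offsets after adding $4q\ln(2mq)/m$. For $q\le m$,

$$
4q\ln(2mq)+2\ln\frac{2q!}\delta\le10\ln\frac{2(2m)^q}\delta\le7\log\frac{2(2m)^q}\delta .
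$$

Hence Theorem 4(b) holds for arbitrary offsets whenever $R\ge1/4$.

### 5.2 The Optimal Logarithm

Šidák (1967) proves that every centered Gaussian vector $(N_i)$ satisfies $P(|N_i|<c_i\text{ for all }i)\ge\prod_iP(|N_i|<c_i)$ for all $c_i>0$. Using this in place of the union bound for $A$ improves the logarithm in (3).

**Corollary 6** *Fix an order and write $k_j=4\rho^2/(\gamma^j)^2$. With probability greater than $1-\delta$, every chain as in Section 3.1 or 4 whose margins on $\mathbf s$ satisfy $k_1,\dots,k_q\le m$ has*

$$
er_D[G]\le\frac2m\Big(\sum_{j=1}^qk_j\ln\frac{2em}{k_j}+\ln\frac1\delta\Big).
$$

**Proof** Work on the event $\int f\le1/\delta$. In the definitions of $\mathbf u$ and $A$, use $\tau_j=\sqrt{2\ln(2m/k_j)}$ in place of $\tau$ for the index $j$. Then (2) still holds, and $\|\mathbf u\|^2\le\sum_jk_j\tau_j^2$. Šidák's inequality and the estimate $1-r\ge e^{-2r}$ on $[0,1/2]$ give

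$$
\int_A\varphi\ \ge\ \prod_j\Big(1-\frac{k_j}{2m}\Big)^m\ \ge\ e^{-\sum_jk_j}.
$$

Substitute these two estimates in (2) and take logarithms. ■

For $q=1$, this recovers the hard-margin case of the optimal rate of Larsen and Schalburg (2025), with explicit constants. Their theorem also allows margin errors on the sample, which we do not treat.

## 6. Conclusion

The weight vectors that get every bit of an example right form a convex set. Together with one Gaussian integral, this fact proves the margin bound for classifier chains, for both classes and labels. The quantity $Q'$ enters as the squared length of the concatenated weights after each classifier has been divided by its margin. The bound holds for all orders at once, so it remains valid when the order is chosen by minimizing $Q'$ on the sample.

## Appendix A. Small Radii

We show that (1) fails for $R\le1/17$ if $R$ bounds only the instances or the inputs $\mathbf x^j$.

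Let $d=1$ and $q=2$. Let $\mathbf y=(0,1)$ always, and let $x=\pm R$ with equal probability. All the inputs $\mathbf x^j$ have norm $R$. The chain $h_1=-x$, $h_2=x$ has error $1/2$.

With probability $2^{-m}$, every sampled instance equals $R$. Both margins are then $R$, so $R^2Q'=2$. For $\delta=2^{-m-1}$, the expression (1) tends to $130R^2<1/2$ as $m\to\infty$. For large $m$, the bound therefore fails with probability at least $2\delta$.

## Appendix B. Passing Real Scores

Suppose that $h_j$ receives the real scores $h_1,\dots,h_{j-1}$, and that its weights are normalized in this augmented space. We show that (1) then fails, even if $R$ bounds all examples, augmented inputs and offsets.

Let $q\ge4$ and $m=2^{q-4}$. Let $\mathbf x$ be uniform on the standard basis of $\mathbb R^{2m}$, and let every example belong to class 1. Given the sample, let $\mathbf a$ be the sum of the basis vectors that do not occur in it, divided by $\sqrt{2m}$. Thus $\|\mathbf a\|\le1$.

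Put $c_2=1$ and $c_j=2^{(j-3)/2}$ for $j\ge3$, so that $c_j^2=\sum_{i=2}^{j-1}c_i^2$ for $j\ge3$. Define

$$
h_1=\frac14,\qquad h_2=-\frac14+\langle\mathbf a,\mathbf x\rangle,\qquad
h_j=-\frac14+\sum_{i=2}^{j-1}\frac{c_i}{c_j}\Big(h_i+\frac14\Big)\quad(j\ge3).
$$

All the weight vectors have norm at most 1. They can be given norm exactly 1 by appending a zero coordinate to $\mathbf x$. By induction, $h_j=-1/4+c_j\langle\mathbf a,\mathbf x\rangle$ for $j\ge2$.

On the sample $\langle\mathbf a,\mathbf x\rangle=0$, so every margin is $1/4$ and $Q'=16q$. Since $c_q=\sqrt{2m}$, every unseen instance has $h_q=3/4>h_1$ and is misclassified. The error is thus at least $1/2$ for every sample.

All scores lie in $[-1/4,3/4]$, and $R=\sqrt q$ bounds the examples, the augmented inputs and the offsets. For fixed $\delta$, the expression (1) is $O(q^42^{-q})$, which is less than $1/2$ for large $q$.

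A valid bound for such a chain is still available. Each score is an affine function of $\mathbf x$ alone, so Theorem 4 and Section 5.1 apply once the weights and margins are measured in the original instance space.
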